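\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\be}{\mathbf e}
\newcommand{\Near}{\textsf{Near}}
\newcommand{\Far}{\textsf{Far}}
\newcommand{\Inner}{\textsf{Inner}}
\newcommand{\Strain}{\textsf{Strain}}
\newcommand{\Grad}{\textsf{Grad}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\hop}{hop}

\title{Unit-distortion Inference of Latent Similarities\\ from a Multiplex Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People form ties for several unrelated reasons, and a social network seldom
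records which reason produced which tie. Abraham, Chechik, Kempe and Slivkins
model such a network as the unlabeled union of small-world graphs, one for each
of several latent metrics. Their main theorem recovers every metric up to a
constant factor. How much of this loss is necessary?

We show that for Euclidean metrics of dimension at least two, no multiplicative
loss is necessary. Under the hypotheses of their theorem, a near-linear time
algorithm recovers all distances in all metrics with a purely additive error.
When degrees are of order $\lambda\log n$, the error is $O(\sqrt{\log n/\lambda})$
times the radius within which ties are certain. This is optimal at the smallest
degree that the theorem allows, and within a factor $O(\sqrt{\log\log n})$ of
optimal at all larger polylogarithmic degrees, even for a single metric.
\end{abstract}

\section{Introduction}

A tie between two people is weak evidence that they are alike in some respect,
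such as where they live or what they do for work. A large network contains a
great deal of such evidence, and one may hope to assemble it into one map of the
population for each kind of similarity. Abraham, Chechik, Kempe and
Slivkins~\cite{ACKS} proved that this can be done even when the ties carry no
labels. Their maps are correct up to a constant factor, so the error for a typical
pair of people may be as large as the distance between them.

Two obstacles stand in the way of an accurate map. First, the only ties that can
safely be attributed to one kind of similarity are the short ones. A long distance
must then be pieced together from polynomially many short measurements, and any
systematic error in them adds up. Second, the measurements do have systematic
errors. Each depends nonlinearly on the positions of individual people, which can
never be learned precisely, and each is polluted by ties of the other kinds.

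The main contribution of this paper is a way to measure short distances without
systematic error. With it, the largest distances in the network are recovered
essentially as accurately as the position of one person among known neighbors.

\subsection{An overview of the model}

We use the model of~\cite{ACKS}, which is defined in Section~\ref{sec:prelim}.
There are $K$ \emph{categories}. Each places the $n$ nodes on a $d$-dimensional
torus, arbitrarily except that the density is bounded above and below. Each
generates a small-world graph in the style of Kleinberg~\cite{Kleinberg}, in which
nodes at distance $r$ are joined with probability about $\min(1,\lambda r^{-d})$.
The algorithm sees the union of the $K$ graphs. The only assumption that relates
the categories is \emph{Local Category-Disjointness}: balls of polylogarithmic
radius in different categories have few nodes in common. At larger scales, the
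categories may be almost identical.

Distances are \emph{normalized}: the unit of length in a category is the radius,
about $\lambda^{1/d}$, within which its edges are certain.

\subsection{Algorithms and results}

The main theorem of~\cite{ACKS} assumes $\lambda=\Omega(\log n)$, and gives
constant distortion and polylogarithmic additive error in near-linear time. We
keep the hypotheses and the running time, and remove the distortion.

\begin{theorem}[informal]
Suppose that the categories are Euclidean of dimension $d\ge2$ and locally
disjoint, and that $C\log n\le\lambda\le\polylog(n)$. Then a near-linear time
algorithm recovers, with high probability, every normalized distance in every
category up to an additive error $O(\sqrt{\log n/\lambda})$. No algorithm can
improve on this by more than a constant factor if $\lambda=\Theta(\log n)$, or by
more than $O(\sqrt{\log\log n})$ in general.
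\end{theorem}

The normalized diameter is $n^{1/d-o(1)}$, so the guarantee for a typical pair
improves from polynomial to $O(1)$.

The closest earlier results are the extensions in Sections 5 and 6 of~\cite{ACKS}.
For several Euclidean categories, they reach polylogarithmic additive error in
polynomial time under four restrictions. The density must be perfectly uniform,
the categories must look random relative to each other at all scales, the dimension
must be at least three, and the normalized distance must be at most $n^{1/(d+1)}$.
We remove all four and obtain a smaller error. The result improves on~\cite{ACKS}
even for $K=1$, where the error for near-uniform density was
$x^{(d+2)/(2d+2)}\polylog(n)$ at distance $x$.

The algorithm writes a short distance \emph{exactly} as a sum of three terms. The
first is linear in the edge probabilities and can be read off the graph. The second
is a nonlinear function of other short distances. The third is a function of long
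distances in the other categories, and these in turn are functions of short ones.
The algorithm evaluates the last two terms by calling itself with small
probability and reweighting the answer. The result is unbiased as long as no node
pair is inspected twice. We show that the recursion is subcritical, and that
$\lambda=\Omega(\log n)$ supplies enough fresh pairs.

\subsection{Discussion of the assumptions}

The model of~\cite{ACKS} also permits $d=1$ and other $\ell_p$ norms. For $d=1$,
the additive error is necessarily polynomial (Section~\ref{sec:lower}). For other
norms we prove only distortion $1+o(1)$, which is a by-product of our first stage.
We use the disjointness condition at a larger polylogarithmic radius than the proof
in~\cite{ACKS} does. The exponents in this radius and in the running time are
large, and we have not tried to reduce them.

\section{Related work}

\subsection{Latent space reconstruction}

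Distances in a single latent space have been estimated from common
neighbors~\cite{SCM}, from graph distances~\cite{ACPV}, and from a combination of
the two~\cite{DDHM}. Chen, Kannan and Khanna~\cite{CKK} treat uniformly random
points on a line. Huang, Jiradilok and Mossel~\cite{HJM} treat random points on a
manifold, and obtain an error of about $(\text{degree})^{-2/(d+5)}$ relative to the
diameter. These models have one metric and randomly placed nodes. Ours has several
metrics and adversarially placed nodes, and our error relative to the diameter is
polynomially small although the degrees are polylogarithmic.

Our first stage (Section~\ref{sec:sep}) is built from ideas of~\cite{ACKS}: their
Two-Hop Test, their lemma on large cliques, their $K$-fold intersections of
neighborhoods, and their Two-Ball Algorithm followed by shortest paths. We include
proofs because we need to know exactly which edges the stage reads.

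\subsection{Network localization}

In localization, noisy measurements of short distances are part of the input; see,
e.g.,~\cite{JM}. When relative positions are measured with independent unbiased
noise, the variance of the best linear estimate grows linearly with the distance
for $d=1$, logarithmically for $d=2$, and not at all for $d=3$~\cite{BH}. A similar
dependence on the dimension appears in synchronization on grids~\cite{AMMSS}. Our
task is largely to manufacture unbiased measurements. We combine them using the
classical identity behind Korn's inequality, and using barycentric coordinates as
in~\cite{KKM}.

\subsection{Bias removal}

The bias caused by many poorly known parameters is the incidental parameter
problem of Neyman and Scott~\cite{NS}. It can be removed to any fixed order by
orthogonalization~\cite{MSZ,BJW}. Estimating a smooth function without bias by
randomizing its Taylor series is a known device~\cite{BCG,CCS}. So is solving a
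nonlinear equation by a branching process~\cite{McKean,LJS}. We use both. What is
new here is the system of equations to which they are applied, and the proof that
one sparse graph contains enough independent data to run the process.

\section{Definitions and Preliminaries}\label{sec:prelim}

\subsection{The model}

The node set $V$ has size $n$. Category $i\in\{1,\dots,K\}$ places $V$ on a
Euclidean $d$-dimensional torus of side $R_i$, with between $1$ and
$C_{\rm UD}$ nodes in every unit cube. It joins nodes at distance $r$ with
probability $\min(1,\lambda_ir^{-d})$, independently over pairs and categories. The
number $\lambda_i$ is written $C_{\rm sg}k_{\rm sg}$ in~\cite{ACKS}, and the expected
degree is $\Theta(\lambda_i\log n)$. The algorithm knows the constants $K$, $d$ and
$C_{\rm UD}$. It also knows a number $\lambda\le\polylog(n)$ that is within a known
constant factor of every $\lambda_i$.

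From now on, lengths in category $i$ are divided by $\lambda_i^{1/d}$. Write
$x_i(u)$ for the position of $u$, $D_i$ for the distance, and $L_i$ for the side of
the torus. Then $L_i^d=\Theta(n/\lambda)$, and
\begin{equation}\label{eq:density}
\text{a ball of radius $t\in[C\lambda^{-1/d},L_i]$ contains $\Theta(\lambda t^d)$ nodes.}
\end{equation}
Let $f(t)=\min(1,t^{-d})$, and let $f_i(e)=f(D_i(e))$ for a node pair $e$. The input
is the list of edges of the union graph. Its edge indicators $A_e$ are independent,
with means
\begin{equation}\label{eq:p}
p_e=1-\prod_i(1-f_i(e)).
\end{equation}

\subsection{Local disjointness of categories}

Local Category-Disjointness requires that balls of polylogarithmic radius in
distinct categories share $O(\log n)$ nodes. We need only the following, where
$c_0>0$ is a small constant:
\begin{equation}\label{eq:lcd}
\text{balls of radius $\lambda^{200}$ in distinct categories share at most
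$\kappa=c_0\lambda$ nodes.}
\end{equation}
This follows from their condition once $\lambda/\log n$ exceeds a large constant,
as it is assumed to in their main theorem.

\subsection{Probability}

\emph{With high probability} (w.h.p.) means with probability $1-n^{-c}$, for a
constant $c$ that can be chosen as large as we like. We take $n$ to be large.
Besides Chernoff Bounds and Azuma's inequality, we use McDiarmid's
inequality~\cite{McD}: if a function of independent variables changes by at most
$c_k$ with its $k$th argument, then it deviates from its mean by $t$ with
probability at most $2\exp(-2t^2/\sum_k c_k^2)$.

Suppose that a counter grows by $\xi_t$ in step $t$ of a finite random process. Call
$\ln\E[\exp(\xi_t)\mid\text{past}]$ the \emph{charge} of the step. The exponential
of the counter minus the total charge is a martingale of mean one. By Markov's
inequality,
\begin{equation}\label{eq:charge}
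\text{w.h.p., the final count is at most the total charge plus $O(\log n)$.}
\end{equation}

A call to a procedure \emph{estimates $\theta$ with size $\sigma$} if, conditioned on
everything that happened before it starts, its output has mean $\theta$ and mean
squared norm at most $\sigma^2$. Matrices carry the Frobenius norm. Suppose that
several calls are run one after another. By the tower property, their errors are
uncorrelated, and the product of their outputs estimates the product of their
targets, with the product of their sizes.

\begin{lemma}[Series sampling]\label{lem:series}
Fix constants $J$, $r$, $C$ and $0<q<1/2$. Let $F$ be holomorphic and bounded by $C$
on the polydisc of radius $r$ around $0\in\mathbb C^J$, with real Taylor
coefficients. Suppose that each of $\theta_1,\dots,\theta_J$ can be estimated with
a sufficiently small size $\sigma$. Then $F(\theta)-F(0)$ can be estimated with size
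$O(\sigma)$, and with size $O(\sigma^2)$ if $F$ has no linear term. For each $k\ge1$,
the method makes $k$ calls with probability $q^k$; otherwise it makes none.
\end{lemma}

\begin{proof}
Let $w_k$ be the sum of the absolute values of the coefficients of degree $k$.
Cauchy's estimates give $w_k\le C(J/r)^k$. Draw a \emph{degree} $k\ge1$ with
probability $q^k$, and return $0$ with the remaining probability. Draw a monomial of
degree $k$ with probability proportional to the absolute value of its coefficient
(any monomial if $w_k=0$). Estimate its $k$ factors by $k$ separate calls. Return
their product times $\pm w_kq^{-k}$, with the sign of the coefficient. Since
$|\theta_l|\le\sigma$, the series converges absolutely and the mean is
$F(\theta)-F(0)$. The second moment is at most $\sum_{k\ge1}w_k^2q^{-k}\sigma^{2k}$.
\end{proof}

\section{The main result}\label{sec:main}

Let $\tau=\sqrt{\log n/\lambda}$.

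\begin{theorem}\label{thm:main}
Let $d\ge2$. There are constants $C_0$ and $c_0>0$ with the following property.
Suppose that $C_0\log n\le\lambda\le\polylog(n)$ and that \eqref{eq:lcd} holds. Then
there is an algorithm that w.h.p.\ runs in time $n\polylog(n)$ and outputs $K$
placements of $V$ on $d$-dimensional tori whose distances $D_i'$ satisfy, after
renumbering,
\[
|D_i'(u,v)-D_i(u,v)|=O(\tau)\qquad\text{for all $i$ and all $u,v\in V$.}
\]
\end{theorem}

\begin{remark}
The side $\hat L_i$ of the $i$th output torus is within $O(\tau)$ of $L_i$. If $R_i$
is given, then multiplying by $R_i/\hat L_i$ yields the original distances with error
$O(\lambda^{1/d}\tau)$. In the plane, this is $O(\sqrt{\log n})$.
\end{remark}

\subsection{Overview and intuition}

Every node pair receives one of three colors, independently and uniformly. The
algorithm has three stages.

The \emph{separation stage} reads the pairs of colors 1 and 2. It tells the
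categories apart and estimates distances with relative error $1/\polylog(n)$.

The \emph{grid stage} reads no further edges. In each category it finds groups of
nodes whose centroids form a slightly bent grid. The displacement of this grid from
a perfect one is a linear function of its local \emph{strain}. Uncorrelated errors
in the strain largely cancel in this function, whereas a bias would be multiplied
by the diameter.

The \emph{positioning stage} reads pairs of color 3, each at most once. It measures
the strain without bias, straightens the grid, and then descends through smaller
and smaller groups to single nodes.

The last stage works at the \emph{scales} $s=s_0,100s_0,100^2s_0,\dots,\rho$, where
$\rho$ is the first of these numbers that is at least $\lambda^{80}$. It uses
constants $\zeta,q,\sigma,\delta,1/M,1/s_0,c_1,c_0,1/C_0$. They are chosen in this
order, each sufficiently small in terms of the earlier ones and the model. We omit
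the index of the category when it is fixed.

\subsection{Separation stage: initial distance estimates}\label{sec:sep}

\begin{lemma}\label{lem:sep}
From the edges of color 1, one can w.h.p.\ compute $K$ graphs on $V$ whose hop
distances satisfy $\Omega(D_i)\le\hop_i\le O(1+D_i)$, after renumbering.
\end{lemma}

\begin{proof}
We first compute, for a constant $t\ge1$, a graph $P_t$ that contains all pairs with
$\min_iD_i\le t$ and only pairs with $\min_iD_i\le t^+$. Here $t^+$ is a constant
that depends on $t$.

The number of common neighbors of $u$ and $v$ in color 1 is a sum of independent
indicators, with mean $\frac19\sum_wp_{uw}p_{vw}$. If $D_i(u,v)\le t$, then the unit
ball around $u$ contributes at least $c_t\lambda$ to this mean, for a constant
$c_t>0$. Now suppose that $\min_iD_i(u,v)>t^+$, and consider
$\sum_wf_i(u,w)f_j(v,w)$ for fixed $i,j$. At most $\kappa$ nodes $w$ have both
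distances at most $t^+/2$, by the triangle inequality if $i=j$ and by \eqref{eq:lcd}
otherwise. By \eqref{eq:density}, $\sum_wf_i(u,w)^2=O(\lambda)$, and the nodes beyond
distance $t^+/2$ contribute $O(\lambda(t^+)^{-d})$ to this sum. Cauchy--Schwarz thus
bounds the mean by $K^2(\kappa+O(\lambda(t^+)^{-d/2}))$. This is at most
$c_t\lambda/4$ for large $t^+$ and small $c_0$. By Chernoff Bounds, accepting the
pairs with at least $c_t\lambda/2$ common neighbors gives $P_t$.

Let $r$ be the value of $t^+$ for $t=1$, and let $r'$ be its value for $t=2r+1$. Let
$c\lambda$ be a lower bound on the size of balls of radius $1/2$. For a $K$-clique
$S$ of $P_1$, let $N(S)$ be the set of nodes that are equal or adjacent in $P_1$ to
every member of $S$. Call $N(S)$ a \emph{patch} if it is a clique of $P_{2r+1}$ with
at least $c\lambda$ nodes.

\emph{Every ball of radius $1/2$ lies in a patch.} Say that the ball is in category
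$i$. Choose $K$ of its nodes greedily, at pairwise distances above $2r$ in all other
categories. This is possible because each choice rules out at most $K\kappa$ nodes.
For this set $S$, the ball lies in $N(S)$. A node $w\in N(S)$ is within distance $r$
of each member of $S$ in some category, and each category $j\ne i$ accounts for at
most one member. So $w$ is within $r$ of a member in category $i$. Hence $N(S)$ has
diameter at most $2r+1$ in category $i$, and is a patch.

\emph{Every patch has diameter at most $4r'$ in exactly one category.} Fix a node $w$
of the patch. For some $i$, at least $c\lambda/K$ of its nodes are within $r'$ of $w$
in category $i$. Any node $v$ of the patch is within $r'$ of each of them in some
category, and the categories $j\ne i$ account for at most $K\kappa<c\lambda/K$ of
them. Thus $D_i(v,w)\le2r'$. The category is unique by \eqref{eq:lcd}.

Link two patches if they share more than $\kappa$ nodes. By \eqref{eq:lcd}, linked
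patches have the same category, and a patch that contains a ball of radius $1/2$ has
the category of that ball. Two such balls with centers at distance at most $1/4$
share more than $\kappa$ nodes. Every patch is covered by $O(1)$ such balls, so it
shares more than $\kappa$ nodes with one of them. Therefore the connected components
of the links are exactly the categories. In the $i$th graph, join two nodes if they
lie in a common patch of component $i$. This graph contains all pairs with
$D_i\le1/2$ and no pair with $D_i>4r'$.
\end{proof}

Call a pair \emph{$i$-clean} if $\hop_j>\rho^2$ for all $j\ne i$. For such a pair,
$p_e=f_i(e)+O(\rho^{-2d})$. By \eqref{eq:lcd}, each node lies in at most $K\kappa$
pairs that have $D_i\le\rho^2$ and are not $i$-clean.

\begin{lemma}\label{lem:twoball}
From the edges of colors 1 and 2, one can w.h.p.\ compute the following for each
category.
\begin{enumerate}
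\item[(a)] Estimates $\hat D$ that are finite whenever $D\le10\rho$, and satisfy
$|\hat D-D|=O(1+D^{3/4})$ whenever they are finite.
\item[(b)] A weighted graph of polylogarithmic degree whose shortest-path metric
satisfies $D\le D^*\le D+O(\rho^{-1/4}(D+\rho))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=\hop(u,v)$ and $D=D(u,v)$. Put $\hat D=t$ if $t$ is below a large constant,
and $\hat D=\infty$ if $t/\rho$ is above a large constant. Otherwise, take the balls
of hop radius $t^{3/4}$ around $u$ and $v$. Let $\hat p$ be the fraction of edges
among the clean pairs of color 2 between them, and put $\hat D=\hat p^{-1/d}$.

The two sets contain the true balls of radius $cD^{3/4}$ around $u$ and $v$, for a
constant $c>0$. W.h.p.\ at least a quarter of the pairs between these true balls have
color 2, and few of them are unclean. So $\hat p$ is an average over
$\Omega(\lambda^2D^{3d/2})$ pairs. Given the colors and the edges of color 1, these
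pairs are independent, and each is an edge with probability $D^{-d}(1+O(D^{-1/4}))$.
The expected number of edges is $\Omega(\lambda^2D^{d/2})$. By Chernoff Bounds, the
relative sampling error is also $O(D^{-1/4})$. This proves (a).

For (b), give each pair with $\hat D\le2\rho$ the length $\hat D+C\rho^{3/4}$, which
is at least $D$ for a large constant $C$. For the upper bound, follow a shortest
segment in $O(1+D/\rho)$ steps of length at most $\rho$.
\end{proof}

\begin{remark}
These two proofs work for every $\ell_p$ norm and every $d\ge1$. So in all cases
covered by the main theorem of~\cite{ACKS}, Local Category-Disjointness alone gives
distortion $1+O(\lambda^{-20})$ with polylogarithmic additive error.
\end{remark}

We choose $s_0$ so large that at every scale $s$,
\begin{equation}\label{eq:pilot}
|\hat D-D|\le\delta s\qquad\text{whenever }\min(D,\hat D)\le2s.
\end{equation}

\subsection{Grid stage: approximate coordinates}

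A \emph{landmark} is a known probability distribution $Q$ on a set of nodes of
diameter $O(\rho)$. Its centroid $c(Q)$ is an unknown point of the torus. On
$\Z_N^d$, we write $|a-b|$ for the Euclidean distance with wrap-around. The unit
vectors are $\be_1,\dots,\be_d$.

\begin{lemma}\label{lem:grid}
From $D^*$, one can w.h.p.\ compute an integer $N$, a mesh
$h\in(\delta\rho/2,\delta\rho]$, landmarks $Q_a$ for $a\in\Z_N^d$, and a map
$a(\cdot):V\to\Z_N^d$ with the following properties. Each $Q_a$ has diameter $O(h)$
and atoms $O(1/(\lambda h^d))$. Each node $u$ is within $O(h)$ of $c(Q_{a(u)})$. After
an isometry of the torus, the centroids lift to points $c_a\in\R^d$, $a\in\Z^d$, with
\begin{equation}\label{eq:grid}
c_{a+N\be_k}=c_a+L\be_k,\qquad c_{a+\be_k}-c_a=h\,(\be_k+O(\lambda^{-4})).
\end{equation}
\end{lemma}

\begin{proof}
We find a grid of constant size by brute force, and refine it by taking midpoints.
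Let $\epsilon=\rho^{-1/8}$. If $g\ge\rho^{7/8}$, then $D^*$ has error $O(\epsilon g)$
on distances $O(g)$.

\emph{The first grid.} Let $N_0\ge100d$ be a constant. Fix a node $u$ and put
$h_0=2\max_vD^*(u,v)/(\sqrt d\,N_0)$, so that $N_0h_0=(1+O(\epsilon))L$. A random
sample of $\epsilon^{-d}\log^2n$ nodes w.h.p.\ has a member within $O(\epsilon L)$ of
every point. By exhaustive search, find a map $\phi$ from $\Z_{N_0}^d$ to the sample
with $D^*(\phi(a),\phi(b))=h_0(|a-b|\pm C\epsilon)$ for all $a,b$. Rounding a perfect
grid to the sample shows that such a map exists.

Lift the positions of these nodes to a map $X:\Z^d\to\R^d$, by following shortest
displacements along grid edges. This is consistent because grid squares have
perimeter less than $L$. Within a block of $3^d$ grid points, the distances between
the lifts equal the torus distances. They determine all inner products of
differences. So on each block, $X$ is within $O(\epsilon h_0)$ of an isometric copy
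of $h_0\Z^d$. Chaining through $O(1)$ overlapping blocks gives one orthogonal matrix
$\mathsf R$ with $X(a+\be_k)-X(a)=h_0(\mathsf R\be_k+O(\epsilon))$ for all $a$ and
$k$. The sum of $N_0$ consecutive steps lies in $L\Z^d$. Hence $\mathsf R$ is within
$O(\epsilon)$ of an integer matrix, which must be a signed permutation. That is an
isometry of the torus, and we undo it. Now $X$ satisfies the analogue of
\eqref{eq:grid}, with mesh $h_0$ and relative error $O(\epsilon)$.

\emph{Refinement.} We halve the current mesh $g$ one axis at a time. Between
consecutive grid nodes $u$ and $v$, insert a node $w$ that minimizes
$\max(D^*(u,w),D^*(v,w))$. Some node is within $O(1)$ of the true midpoint, so both
$D(u,w)$ and $D(v,w)$ are at most $D(u,v)/2+O(\epsilon g)$. By the parallelogram
law, $w$ is within $O(\sqrt\epsilon\,g)$ of the midpoint. With exact midpoints, each
new step would be half of an old step or the average of two parallel old steps, and
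the relative error would not grow. So it grows by an additive $O(\sqrt\epsilon)$ per
round. Stop at a mesh $h'\in(\rho^{7/8},2\rho^{7/8}]$. At all levels, the relative
error is $O(\sqrt\epsilon\log n)=O(\lambda^{-4})$.

Summing steps shows that $X(a)-X(b)=g(a-b)+O(\lambda^{-4}g|a-b|)$ at mesh $g$. In
particular, the grid nodes are $\Omega(g)$ apart. Also, every point is within $O(g)$
of a grid node: from a grid node farther away, a step along the largest coordinate of
the difference gets closer.

\emph{Landmarks.} Let $h$ be the mesh that lies in $(\delta\rho/2,\delta\rho]$, and
let $N$ be the side of its grid. Let $a(u)$ be the point of this grid whose node is
nearest to $u$ in $D^*$. To sample from $Q_a$, pick a uniform point of the finest
grid in the cube of half-side $h$ centered at $a$. Then pick a uniform node within
$D^*$-distance $h'$ of that point's node. There are $\Theta(\lambda h'^d)$ choices in
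the second step, and any node can be reached from $O(1)$ points. This bounds the
atoms. The cube is symmetric, so the centroid is within $O(h'+\lambda^{-4}h)=
O(\lambda^{-4}h)$ of the node at $a$. This gives \eqref{eq:grid}.
\end{proof}

Write $c_a=h(a+U(a))$ and $\alpha=L/(hN)-1$, so that $U(a)-\alpha a$ is periodic. Let
$\nabla_k$ be the forward difference in direction $k$. The \emph{gradient} is the
matrix $\Omega_{kl}=\nabla_kU_l=O(\lambda^{-4})$, and the \emph{strain} is
$S=(\Omega+\Omega^T)/2$. The steps $c_{a+\be_k}-c_a$ are the rows of
$h(I+\Omega(a))$. If $\mathcal G(a)$ is their Gram matrix, then
\begin{equation}\label{eq:strain}
S(a)=\tfrac12\bigl(\mathcal G(a)/h^2-I-\Omega(a)\Omega(a)^T\bigr).
\end{equation}
The next lemma is a discrete form of Korn's inequality.

\begin{lemma}\label{lem:korn}
The number $\alpha$ is the average of $S_{11}$. There are tensor-valued kernels
$\mathcal K$ and $\mathcal T$ on $\Z_N^d$, depending only on $N$ and $d$, such that
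\[
U(a)=\alpha a+(\mathcal K*S)(a)+\mathrm{const},\qquad\Omega=\mathcal T*S.
\]
They satisfy $\sum_b\|\mathcal K(b)\|^2=O(\log n)$ and
$\sum_b\|\mathcal T(b)\|=O(\log n)$.
\end{lemma}

\begin{proof}
The first claim follows by telescoping. The definition of $S$ gives
$\nabla_l\nabla_lU_k=2\nabla_lS_{lk}-\nabla_kS_{ll}$. So the discrete Laplacian of the
periodic function $U(a)-\alpha a$ is a sum of shifted first differences of $S$. Let
$G$ be the mean-zero Green's function of $\Z_N^d$. Convolving with $G$ gives the
formula for $U$, where each entry of $\mathcal K$ is a bounded combination of shifts
of the functions $\nabla_lG$. Taking differences gives
$\Omega=\alpha I+(\nabla\mathcal K)*S$. The term $\alpha I$ is the convolution of $S$
with a constant kernel of total mass $O(1)$.

It remains to bound the differences of $G$. Summation by parts and Fourier inversion
give, for $d\ge2$,
\[
\sum_l\|\nabla_lG\|_2^2=G(0)=O\Bigl(N^{-d}\sum_{\xi\ne0}N^2/|\xi|^2\Bigr)=O(\log N).
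\]
Next, $G=\int_0^\infty(\mu_t-N^{-d})\,dt$, where $\mu_t$ is the law of the
continuous-time random walk. Its coordinates are independent, and each is a
difference of two Poisson variables of mean $t$, reduced modulo $N$. The Poisson law
is unimodal with maximum $O((1+t)^{-1/2})$. Hence
$\|\nabla_k\mu_t\|_1=O((1+t)^{-1/2})$. Since $\mu_t=\mu_{t/2}*\mu_{t/2}$, we get
$\|\nabla_k\nabla_l\mu_t\|_1=O(1/(1+t))$. For $t\ge N^3$, use instead the spectral
bound $\|\mu_t-N^{-d}\|_1\le N^{d/2}\exp(-\Omega(t/N^2))$. Integrating gives
$\|\nabla_k\nabla_lG\|_1=O(\log N)$.
\end{proof}

\subsection{Measuring without bias}\label{sec:proc}

Fix a scale $s$, and write $m=\lceil\lambda s^d\rceil$. We first derive an exact
equation for a distance $D_i(u,v)\le s$.

\begin{definition}
A \emph{frame} for $u\ne v$ in category $i$ is a tuple of \emph{anchors}
$w_0,\dots,w_d\in V$ with
\[
|\hat D(w_k,w_l)-s/10|\le\zeta s\quad(k\ne l),\qquad
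\hat D(u,w_k),\ \hat D(v,w_k)\in[s/10,\,9s/10].
\]
The \emph{pairs of the frame} are the pairs $w_kw_l$, $uw_k$ and $vw_k$. All of them
must be $i$-clean and have color 3. The frame is \emph{fresh} if none of its pairs
has been used before.
\end{definition}

By \eqref{eq:pilot}, the pairs of a frame have $D_i\in[s/12,s]$. They are much longer
in all other categories. So frames at different scales never share a pair.

Let $z_e=D(e)^2/s^2$, $\hat z_e=\hat D(e)^2/s^2$ and $\theta_e=z_e-\hat z_e$. Then
$|\theta_e|\le3\delta$ whenever $D(e)\le s$. The polarization identity
\begin{equation}\label{eq:polar}
2\langle x-y,\,x'-y'\rangle=|x-y'|^2+|y-x'|^2-|x-x'|^2-|y-y'|^2
\end{equation}
expresses two objects linearly in the values $z_e$ of the frame. One is the Gram
matrix $\mathsf G$ of the vectors $(x(w_k)-x(w_0))/s$, $k\ge1$. The other is the
vector $\mathsf b$ of their inner products with $(x(u)-x(v))/s$. Therefore
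$z_{uv}=\mathsf b^T\mathsf G^{-1}\mathsf b=:\Gamma(z)$. The anchors form a nearly
regular simplex. So for small $\zeta$, the rational function $\Gamma$ is holomorphic
and bounded on a polydisc of constant radius around $\hat z$.

Choose the coefficients $\gamma_e=O(1)$ for which
\[
H(\vartheta)=\Gamma(\hat z+\vartheta)-\hat z_{uv}
-\sum_e\gamma_e(\hat z_e+\vartheta_e)^{-d/2}
\]
has no linear term. The sum is over the pairs of the frame, and the algorithm knows
the function $H$. We have $z_e^{-d/2}=s^df_i(e)$. By \eqref{eq:p},
\[
f_i(e)=p_e-(1-p_e)W_e,\qquad\text{where }
W_e=\prod_{j\ne i}\Bigl(1+\frac1{D_j(e)^d-1}\Bigr)-1.
\]
Together, these give the exact equation
\begin{equation}\label{eq:key}
\theta_{uv}=\Bigl[H(0)+s^d\sum_e\gamma_ep_e\Bigr]+\Bigl[H(\theta)-H(0)\Bigr]
-s^d\sum_e\gamma_e(1-p_e)W_e.
\end{equation}

We now define three mutually recursive procedures, \Near, \Strain\ and \Grad, and two
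subroutines, \Inner\ and \Far. Only an execution of one of the three procedures is
counted as a \emph{call}. A call starts by making all of its random choices,
including those of its subroutines. This \emph{schedules} a list of further calls,
which then run one after another.

\paragraph{$\Near(u,v)$ estimates $\theta_{uv}$.}
If $u=v$, return $0$. Let $T=\lceil Ms^d\rceil$. Draw $T$ frames in turn, each
uniformly among the fresh ones, and mark their pairs as used. One of them is
\emph{selected}, by an independent uniform index. Return the sum of three terms:
\begin{enumerate}
\item the average of $H(0)+s^d\sum_e\gamma_eA_e$ over all $T$ frames;
\item for the selected frame, the estimate of $H(\theta)-H(0)$ from
Lemma~\ref{lem:series}, in which each factor $\theta_e$ is estimated by $\Near(e)$;
\item for the selected frame,
$-s^d\sum_e\gamma_e(1-A_e)\bigl(\prod_{j\ne i}(1+\Far_j(e))-1\bigr)$.
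\end{enumerate}

\paragraph{$\Inner(P,Q,P',Q')$ estimates $\langle c(P)-c(Q),\,c(P')-c(Q')\rangle$.}
The arguments are landmarks, possibly single nodes, whose union has diameter at most
$s$. Draw one node from each, independently. Evaluate the inner product by
\eqref{eq:polar}, replacing each squared distance $D(e)^2$ by
$\hat D(e)^2+s^2\Near(e)$.

\paragraph{$\Strain(a)$ estimates $S(a)$, at scale $\rho$.}
Evaluate \eqref{eq:strain}, using \Inner\ for each entry of $\mathcal G(a)$. With
probability $\lambda^{-12}$, replace $\Omega\Omega^T$ by
$\lambda^{12}\,\Grad(a)\,\Grad(a)^T$, using two separate calls. Otherwise, replace it
by $0$.

\paragraph{$\Grad(a)$ estimates $\Omega(a)$, at scale $\rho$.}
Draw $\lceil\lambda^9\rceil$ independent grid points $b$, with probabilities $\pi_b$
proportional to $\|\mathcal T(a-b)\|$. Return the average of
$\pi_b^{-1}\mathcal T(a-b)\,\Strain(b)$ over the draws.

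\paragraph{$\Far_j(u,v)$ estimates $1/(D_j(u,v)^d-1)$.}
Everything in this paragraph refers to category $j$. Let $a=a(u)$, $a'=a(v)$ and
$\Delta=h|a-a'|$. The pair is clean for another category, so
$\Delta=\Theta(D(u,v))=\Omega(\rho^2)$. Toss a coin that shows heads with probability
\[
\pi=\lambda(\rho/\Delta)^{2d}=O(\lambda\rho^{-2d}).
\]
On tails, return $0$. On heads with $s<\rho$ or $\Delta>hN/10$, also return $0$; we
call this event a \emph{defect}. On heads in the remaining case, return $1/\pi$ times
the estimate described next.

Lift $a$ and $a'$ to $\Z^d$ so that their distance is $|a-a'|$, and lift $u$ and $v$
next to $c_a$ and $c_{a'}$. Since $\Delta\le hN/10$, the lifts are at distance
$D(u,v)$. Let $\beta_u\in\R^d$ have the coordinates
$\langle x(u)-c_a,\,c_{a+\be_k}-c_a\rangle/(h\Delta)$, and define $\beta_v$ in the
same way at $a'$. Then
\begin{equation}\label{eq:far}
y:=\frac{x(u)-x(v)}\Delta=\frac{a-a'}{|a-a'|}+\frac{U(a)-U(a')}{|a-a'|}
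+(I+\Omega(a))^{-1}\beta_u-(I+\Omega(a'))^{-1}\beta_v.
\end{equation}
The coordinates of $\beta_u$ and $\beta_v$ are estimated by \Inner, and those of
$\Omega(a)$ and $\Omega(a')$ by \Grad. The difference $U(a)-U(a')$ is a signed sum of
rows of $\Omega$ along a shortest lattice path, which has at most $\sqrt d\,|a-a'|$
steps. We estimate it by calling \Grad\ at a uniformly random step and multiplying
by the number of steps.

The target equals $\Delta^{-d}F$, where $F=((\sum_ky_k^2)^{d/2}-\Delta^{-d})^{-1}$.
Regard $F$ as a function of the coordinates of $\beta_u$, $\beta_v$, $\Omega(a)$,
$\Omega(a')$ and the second term of \eqref{eq:far}. The first term is a real unit
vector, so $F$ is holomorphic and bounded on a polydisc of constant radius. Estimate
$F$ by adding $F(0)$ to the output of Lemma~\ref{lem:series}.

\subsection{Positioning stage: from the grid to single nodes}\label{sec:pos}

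This stage runs the following two steps for each category. Every quantity is computed
in $\Theta(\log n)$ successive \emph{batches}, and the coordinatewise median is kept.
We call the requests made directly by this stage \emph{roots}.

\emph{Straightening the grid.} In one batch, let $\hat S(a)$ be the average of $m$
calls $\Strain(a)$, for every $a$, at scale $\rho$. Let $\hat\alpha$ be the average of
$\hat S_{11}$. For $a\in\{0,\dots,N-1\}^d$, compute
\[
\hat c_a=h\bigl((1+\hat\alpha)a+(\mathcal K*\hat S)(a)\bigr),\qquad
\hat L=hN(1+\hat\alpha).
\]
After taking medians, place $Q_a$ at $\hat c_a$ on a torus of side $\hat L$.

\emph{Descending.} Let $\mathcal Q_\rho$ be the family of the landmarks $Q_a$. For a
scale $s<\rho$, take a maximal set of nodes at pairwise hop distance above $\delta s$.
Let $\mathcal Q_s$ consist of the uniform distributions on the balls of hop radius
$\delta s$ around them. At every scale, the landmarks have diameter $O(\delta s)$, and
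every point is within $O(\delta s)$ of one. With constants that depend on $\delta$,
their atoms are $O(1/m)$, and $O(1)$ of them meet any ball of radius $s$.

Go through the scales in decreasing order. The \emph{targets} at scale $s>s_0$ are the
members of $\mathcal Q_{s/100}$. The targets at scale $s_0$ are the single nodes.
Represent each landmark by one of its nodes. For a target $P$, choose
$Q^0,\dots,Q^d\in\mathcal Q_s$ that surround it: the $\hat D$-distances among the
representatives should agree, up to $C\delta s$, with those among the vertices and the
center of a regular simplex of side $s/10$. Such a choice exists by \eqref{eq:pilot}.

Estimate the inner products of each $c(Q^k)-c(Q^0)$ with each $c(Q^l)-c(Q^0)$ and with
$c(P)-c(Q^0)$. One batch averages $m$ runs of \Inner\ if $s>s_0$, and
$\nu=\lfloor c_1\lambda/\log n\rfloor$ runs if $s=s_0$. From the medians, solve for the
barycentric coordinates of $c(P)$. Place $P$ at the corresponding combination of the
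places of $Q^0,\dots,Q^d$. The places of the single nodes are the output.

\subsection{Analysis of the positioning stage}

We condition on the colors and on the success of the first two stages. The indicators
$A_e$ of color 3 remain independent, with means $p_e$. Which calls are scheduled and
which frames are drawn never depends on these indicators.

For each scale, we keep the following counters. A call is counted when it is
scheduled. The constants $C_1,C_2,C_3$ are large, and are fixed in this order before
$c_1$.
\begin{center}
\begin{tabular}{ll}
Counter & Limit\\\hline
\Strain\ calls at a given grid point of a given category & $B'=C_1m\log n$\\
\Grad\ calls at a given grid point of a given category & $B'\lambda^{-10}$\\
\Near\ calls, in any category, with a given endpoint & $B=C_2\nu\log n$\\
frames drawn, in any category, with a given anchor & $C_3BT$
\end{tabular}
\end{center}
An \emph{overflow} occurs when a counter exceeds its limit, and the algorithm then
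gives up.

For the analysis, we define an \emph{ideal run} that uses the same random choices and
has an oracle. At a defect, \Far\ returns its exact target divided by $\pi$. Every
call that starts after an overflow returns its exact target, and is not counted as
executed. The proof has three parts:
\begin{itemize}
\item Before an overflow, fresh frames are plentiful (Lemma~\ref{lem:frames}).
\item In the ideal run, all calls are unbiased (Lemma~\ref{lem:unbiased}).
\item W.h.p.\ there is no overflow (Lemma~\ref{lem:load}).
\end{itemize}

\begin{lemma}\label{lem:frames}
W.h.p.\ over the colors, the following holds. In a call that starts before an
overflow, each frame is drawn from $\Omega(m^{d+1})$ fresh ones. Hence it contains any
given anchor with conditional probability $O(1/m)$. The constants depend only on
$\zeta$ and the model.
\end{lemma}

\begin{proof}
Given $u$ and $v$, start at their midpoint and move a distance $s/4$ perpendicular to
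the segment between them. Center a regular simplex of side $s/10$ there. Its vertices
are at distances between $0.17s$ and $0.64s$ from $u$ and $v$. Choose one node within
$\zeta s/4$ of each vertex. By \eqref{eq:density} and \eqref{eq:pilot}, this gives
$\Omega(m^{d+1})$ tuples that meet the distance conditions.

In each tuple, all pairs have color 3 with constant probability. Recoloring one of the
$O(m)$ relevant pairs at $u$ or $v$ affects $O(m^d)$ tuples. Recoloring one of the
$O(m^2)$ other relevant pairs affects $O(m^{d-1})$ tuples. By McDiarmid's inequality, a
constant fraction of the tuples are correctly colored, except with probability
$\exp(-\Omega(m))$. Take a union bound over pairs, categories and scales.

While the limits hold, each node lies in $O(BT)=O(c_1m)$ pairs used at this scale,
including those of the current call. It lies in at most $K\kappa=O(c_0m)$ relevant
unclean pairs. So $O((c_0+c_1)m^{d+1})$ tuples contain a used or unclean pair. For
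small $c_1$ and $c_0$, this removes at most half of the correctly colored tuples.
Finally, $O(m^d)$ frames contain any given anchor.
\end{proof}

\begin{lemma}\label{lem:unbiased}
In the ideal run, \Near, \Strain\ and \Grad\ estimate their targets with sizes $\sigma$,
$O(1)$ and $\lambda^{-3}$, respectively. Moreover, \Inner\ estimates its target with
size $O(s^2)$.
\end{lemma}

\begin{proof}
The limits bound the number of executed calls, and hence the depth of the recursion.
We use induction from the largest depth upward. The answers of the oracle satisfy the
claim. Consider an executed call, and assume the claim for all calls that it
schedules. In each case below, we apply the tower property with the call's own random
choices held fixed, and then average over these choices. Given the frames, distinct
subroutines make independent choices.

The inner product is bilinear and \Inner\ draws its four nodes independently. So
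\Inner\ is unbiased, and its size is $O(s^2)$.

\Strain\ is unbiased by \eqref{eq:strain}. Its Gram term has size $O(\rho^2/h^2)=O(1)$.
Its quadratic term has second moment at most $\lambda^{12}(\lambda^{-3})^4=1$.

\Grad\ is unbiased by Lemma~\ref{lem:korn}. Its summands have uncorrelated errors and
size $O(\log n)$. So its second moment is
$O(\lambda^{-8})+O(\lambda^{-9}\log^2n)\le\lambda^{-6}$.

In \Far, every argument of $F$ is estimated with size $O(\lambda^{-3}+\rho/\Delta)=o(1)$.
By Lemma~\ref{lem:series}, $F$ is estimated with size $O(1)$. At a defect, the oracle
has the same effect. Thus \Far\ is unbiased, with second moment
$O(\Delta^{-2d}/\pi)=O(\rho^{-2d}/\lambda)$. It follows that $\prod_{j\ne i}(1+\Far_j(e))-1$
estimates $W_e$ with size $O(\rho^{-d}\lambda^{-1/2})$. This also holds conditioned on
$A_e$, which is read before the scheduled calls start.

Finally, consider \Near, and condition on its $T$ frames. Their pairs are distinct and
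have not been read before. So the indicators $A_e$ are independent, with means $p_e$.
The mean of the output is therefore the average of the right-hand side of
\eqref{eq:key} over the $T$ frames. This average is $\theta_{uv}$, whichever frames were
drawn.

It remains to bound the size. By \eqref{eq:key}, the first term of the output has mean
$O(\delta)$. Since $p_e=O(s^{-d})$, its variance is $O(s^d/T)=O(1/M)$. The second term has
size $O(\sigma^2)$ by Lemma~\ref{lem:series}. The third has size $O(\lambda^{-1/2})$. The
total size is thus at most $C(\delta+M^{-1/2}+\sigma^2)+o(1)$, where $C$ depends only on
$\zeta$, $q$ and the model. By the order in which the constants were chosen, this is at
most $\sigma$.
\end{proof}

\begin{lemma}\label{lem:load}
W.h.p.\ no overflow occurs.
\end{lemma}

\begin{proof}
Fix a scale. A step is either the scheduling of a root or the random choices at the
start of an executed call. Stop the process at the first overflow. Every executed call
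was scheduled before that step, so the executed calls obey the limits. We show that the
total charge of each counter is then at most half of its limit. Every limit is at least a
large multiple of $\log n$, so \eqref{eq:charge} and a union bound complete the proof.

The charge of a step is at most $\E[\xi\exp(\xi)\mid\text{past}]$, where $\xi$ is the
increment. It is at most a constant times the expected increment if $\xi$ is bounded, or
if $\xi$ is a sum of independent indicators. This covers roots, \Strain\ and \Grad.

In a \Near\ call, let $k$ be the degree drawn for $H$, and let $k_{e,j}$ be the degree for
$\Far_j(e)$. The degree is $0$ if no monomial is drawn. We may draw these $O(1)$ degrees
first, independently of the frames and coins. At most $k+4\sum k_{e,j}$ calls are
scheduled. For $q\le\exp(-5)$, the weight $\Lambda=\exp(k+4\sum k_{e,j})$ satisfies
\begin{equation}\label{eq:tilt}
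\E[k\Lambda]=O(q),\qquad\E[k_{e,j}\Lambda]=O(1).
\end{equation}

Say that a \Near\ call \emph{touches} $w$ if $w$ lies in a pair of its selected frame. At
most $B$ executed calls have $w$ as an endpoint. Only $O(mB)$ executed calls have an
endpoint within distance $s$ of $w$ in their category, and only these can draw $w$ as an
anchor. By Lemma~\ref{lem:frames},
\begin{equation}\label{eq:touch}
\sum_{\text{executed \Near\ calls}}\Pr[\text{the call touches }w\mid\text{past}]=O(B).
\end{equation}
The constants in \eqref{eq:tilt} and \eqref{eq:touch} do not depend on $q$ or on later
constants.

\emph{Frames with anchor $w$.} Each of $O(mB)$ calls makes $T$ draws, and each draw contains
$w$ with conditional probability $O(1/m)$. The charge is $O(BT)\le C_3BT/2$.

\emph{\Strain\ calls at $b$.} The roots contribute $O(m\log n)$. The sampling probabilities
in \Grad\ are translation invariant, so they sum to one over the location of the caller.
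Hence \Grad\ calls contribute $O(\lambda^9\cdot B'\lambda^{-10})=o(B')$.

\emph{\Grad\ calls at $b$ in category $j$.} Here $s=\rho$. \Strain\ calls contribute
$O(\lambda^{-12}B')$. A run of $\Far_j(w,w')$ can call \Grad\ at $b$ only if the distance
$r_w$ from $w$ to $c(Q_b)$ is $O(\Delta)$. In that case, its coin shows heads with
probability $O(\lambda(\rho/\max(\rho^2,r_w))^{2d})$. By \eqref{eq:tilt}, \eqref{eq:touch}
and \eqref{eq:density}, the contribution of \Far\ is
\[
O(B\lambda)\sum_w\Bigl(\frac\rho{\max(\rho^2,r_w)}\Bigr)^{2d}=O(B\lambda^2)=O(\lambda^3).
\]
Both contributions are $o(B'\lambda^{-10})$, because $m\ge\lambda^{160}$.

\emph{\Near\ calls with endpoint $w$.} There are four sources.
\begin{itemize}
\item The series for $H$ contributes $O(qB)$, by \eqref{eq:tilt} and \eqref{eq:touch}. This
is at most $B/8$ for small $q$.
\item In a \Near\ call scheduled by \Far, each endpoint is a touched node or is drawn from a
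landmark next to a touched node. Only $O(m)$ nodes are close enough to $w$ for the latter,
and atoms are $O(1/m)$. So \Far\ contributes $O(B\lambda\rho^{-2d})=o(B)$.
\item \Strain\ calls at $O(1)$ grid points can draw $w$. They contribute $O(B'/m)=O(\log n)$.
\item Among the roots, $O(m\nu\log n)$ runs of \Inner\ can draw $w$ from a landmark with
atoms $O(1/m)$. Another $O(\nu\log n)$ runs have $w$ as their target. They contribute
$O(\nu\log n)$.
\end{itemize}
For large $C_2$, the sum is at most $B/2$.
\end{proof}

\begin{proof}[Proof of the error bound in Theorem~\ref{thm:main}]
We first show that, conditioned on the past, a batch contains a defect with probability
$o(1)$. At scale $\rho$, a defect requires $\Delta=\Omega(L_j)$, and then
$\pi\le n^{-2+o(1)}$. At most $nB$ \Near\ calls are executed at this scale, so the claim
holds. At a scale $s<\rho$, a \Near\ call schedules $O(q)<1/2$ calls on average. So a batch
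contains $O(m)$ calls in expectation, and has a defect with probability
$O(m\lambda\rho^{-2d})=o(1)$.

Suppose that in the ideal run, a batch computes some number with conditional mean squared
error at most $\eta^2$. By Chebyshev's inequality, with conditional probability at least
$0.9$ it has no defect and an error of at most $4\eta$. By Azuma's inequality, w.h.p.\ this
holds for a majority of the batches. If there is no overflow, the real and ideal runs agree
on every batch without a defect. So by Lemma~\ref{lem:load}, w.h.p.\ the real median has
error at most $4\eta$.

Consider the straightening step. By Lemma~\ref{lem:unbiased}, the roots of a batch have
uncorrelated errors of mean zero and variance $O(1)$. So $\hat\alpha$ has mean squared error
$O(1/(mN^d))$. By Lemma~\ref{lem:korn}, $(\mathcal K*\hat S)(a)$ has mean squared error
$O(\log n/m)$. Translate the true configuration so that the constant in that lemma
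vanishes. Since $d\ge2$, the errors in $\hat L$ and in all $\hat c_a$ are
\[
O\Bigl(h\sqrt{\frac{\log n+N^{2-d}}{\lambda\rho^d}}\Bigr)=O(\rho^{1-d/2}\tau)=O(\tau).
\]
Rescale the true configuration by $\hat L/L$. This changes positions and distances by
$O(\tau)$, and puts both configurations on the same torus.

Now consider a target $P$ at scale $s$. By \eqref{eq:polar} and the choice of
$Q^0,\dots,Q^d$, their centroids form a nearly regular simplex. The barycentric coordinates
$\omega_k$ of $c(P)$ are $1/(d+1)+O(\delta)$, and they solve a well-conditioned linear system
in the estimated inner products. With $m'$ runs per batch, these inner products have error
$O(s^2/\sqrt{m'})$. So the estimates $\hat\omega_k$ have error $O(1/\sqrt{m'})$. They are
positive, because $m'\ge\nu$ and $\nu$ is large when $C_0$ is large. If $\hat c$ denotes the
place assigned by the algorithm, then
\[
\hat c(P)-c(P)=\sum_k\hat\omega_k\bigl(\hat c(Q^k)-c(Q^k)\bigr)
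+\sum_k(\hat\omega_k-\omega_k)\bigl(c(Q^k)-c(Q^0)\bigr).
\]
The first sum is a convex combination of earlier errors. So the largest error grows by only
an additive $O(s/\sqrt{m'})$ at this scale. This is $O(\lambda^{-1/2})$ at each of the
$O(\log\log n)$ scales above $s_0$, and $O(s_0/\sqrt\nu)=O(\tau)$ at the last one. Every node
is therefore placed within $O(\tau)$ of its true position.
\end{proof}

\subsection{Efficient implementation}

We count operations on real numbers at unit cost. W.h.p.\ all degrees are polylogarithmic.
Colors are drawn only when they are needed. The separation stage inspects a neighborhood of
polylogarithmic size around each node, and computes connected components once.

The first grid needs $\polylog(n)$ shortest-path computations and a search over
$\polylog(n)$ maps. At mesh $g$, midpoints are found by Dijkstra searches of radius $O(g)$
from the grid nodes. These nodes are $\Omega(g)$ apart, so each node of $V$ is reached $O(1)$
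times per round. Searches of the same kind give the landmarks.

The kernels $\mathcal K$ and $\mathcal T$ and the convolutions are computed by the fast Fourier
transform. One table serves for all sampling from $\mathcal T$. The limits allow $n\polylog(n)$
calls in total. A call can list all of its frames in polylogarithmic time. W.h.p.\ no degree
above $\log^2n$ is drawn in Lemma~\ref{lem:series}, so the Taylor coefficients also take
polylogarithmic time. This completes the proof of Theorem~\ref{thm:main}.

\section{Lower bounds on the additive error}\label{sec:lower}

We now show that essentially all of the remaining error is forced by the difficulty of locating
one node. The proof is a standard two-point argument, applied in many places at once. For
Bernoulli laws with means $p$ and $p'$, the squared Hellinger distance satisfies
\begin{equation}\label{eq:hell}
\eta(p,p'):=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}
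\le\min\Bigl\{|p-p'|,\ \frac{(p-p')^2}{p(1-p)}\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $K=1$ and $\log n\le\lambda\le\polylog(n)$, and let $C_{\rm UD}$ be a large enough constant.
There is a constant $c>0$ such that, for infinitely many $n$, the following holds for some
distribution over placements. With probability $1-o(1)$, any algorithm errs on some normalized
distance by at least $c\tau/\sqrt{\log(2/\tau)}$. This is so even if the algorithm knows all
parameters and the set of occupied points.
\end{theorem}

\begin{proof}
Let $t=4c\tau/\sqrt{\log(2/\tau)}$. Start with the integer lattice on the torus. After
normalization, it has density $\lambda$. Add $J=\Theta(n^{1/4})$ \emph{couples} of nodes, at the
points $y_k$ and $y_k+t\be_1$. The $y_k$ differ by lattice vectors and are $\Omega(LJ^{-1/d})$
apart. For each couple, an independent fair bit decides which of its two nodes takes which point.

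The distances from these two points to a lattice node next to $y_k-\be_1$ differ by at least
$t/2$. So an algorithm whose errors are all below $t/4$ learns every bit.

The expected number of edges between different couples is $O(J^3/L^d)=o(1)$. We delete these edges,
which changes the probability of success by $o(1)$. The couples now pose $J$ independent testing
problems. In each, the two hypotheses have Hellinger affinity
\[
\mathcal A=\prod_w(1-\psi(w-y_k))^2,\qquad\text{where }\psi(y)=\eta\bigl(f(|y|),f(|y-t\be_1|)\bigr)
\]
and $w$ ranges over the lattice.

The function $\psi$ vanishes for $|y|\le1-t$. By \eqref{eq:hell}, it is $O(t)$ everywhere,
$O(t^2/(|y|-1))$ for $1+2t\le|y|\le2$, and $O(t^2|y|^{-d-2})$ for $|y|\ge2$. Its integral is
therefore $O(t^2\log(1/t))$. By averaging over a common shift of the $y_k$, we can ensure that
\[
\sum_w\psi(w-y_k)=O(\lambda t^2\log(1/t))=O(c^2\log(1/c)\log n).
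\]
For small $c$, this gives $\mathcal A^2\ge n^{-1/8}$. By Cauchy--Schwarz, any test between the two
hypotheses errs with probability at least $\mathcal A^2/4$. So all $J$ tests succeed with
probability at most $(1-n^{-1/8}/4)^J=o(1)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is false for $d=1$. In the original units, space the nodes $1/2$ apart on a
circle of length $R=n/2$, and take $2\lambda\in\Z+\frac12$. Compare this placement with its image
under $x\mapsto x+\gamma R\sin(2\pi x/R)$, where $\gamma=1/(\lambda\sqrt n\log n)$. All distances
change by a factor $1+O(\gamma)$. Pairs with $p_e=1$ keep this value, and all other pairs have
$1-p_e=\Omega(1/\lambda)$. By \eqref{eq:hell}, the squared Hellinger distances sum to
$O(\gamma^2\lambda\sum_ep_e)=O(\gamma^2\lambda^2n\log n)=o(1)$. So the two placements cannot be
distinguished, although one distance differs by $n^{1/2-o(1)}$.
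\end{remark}

\section{Conclusions}

Local disjointness was known to suffice for telling categories apart. We have shown that it also
suffices for mapping each of them with unit distortion, in near-linear time. At degree
$\Theta(\log^2n)$, the error is within a constant factor of what would be unavoidable with only one
category. Several questions remain open.
\begin{enumerate}
\item For larger degrees, Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor of up to
$\sqrt{\log\log n}$. The factor comes from pairs whose edge probability is close to one, which our
frames do not use.
\item Our equations rely on the analyticity of the Euclidean distance. We do not know whether unit
distortion with polylogarithmic error is possible under local disjointness for norms such as
$\ell_1$.
\item The recursion uses the exact form of the edge probabilities. It would be useful to know how
much accuracy survives when this form must itself be learned.
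\end{enumerate}

\end{document}
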